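# A short proof of the comparison of LP bounds for prototype selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selecting a fixed number of prototypes for the Nearest Neighbor classifier can be written as a Mixed Integer Program with one assignment variable per object and candidate. For uniform misclassification costs, Carrizosa, Martín-Barragán, Plastria and Romero Morales gave a smaller formulation, and proved that its Linear Programming (LP) relaxation is at least as tight.

This note derives their theorem from a single recursion, with no auxiliary lemmas. The same argument shows that the smaller formulation has exactly the LP bound of the assignment model with the classical preference constraints of Location Theory.

**Keywords:** Classification, Nearest Neighbor, Prototype Selection, Integer Programming, LP Relaxation, Closest Assignment Constraints.

## 1 Introduction

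A Nearest Neighbor classifier stores some labelled objects, the *prototypes*, and gives each new object the label of the least dissimilar one. Since storage and query time grow with the number of prototypes, it is natural to fix this number and ask for the selection with the lowest misclassification cost on a training sample.

This problem was studied by Carrizosa, Martín-Barragán, Plastria and Romero Morales [1]; see [2] for the journal version. After a short reduction establishing $\mathcal{NP}$-Hardness, which is not revisited here, they give two formulations, $(P1)$ for general costs and the smaller $(P2)$ for uniform costs. Their main theorem, Proposition 3 of [1], says that the LP relaxation of $(P2)$ is at least as tight as that of $(P1)$.

The proof in [1] has three stages:

- An inequality for sums of positive parts over nested sets is proved by induction (Lemma 5).
- An optimal solution is normalized, and that inequality is applied three times, with a further case analysis, to obtain two-sided estimates (Lemma 6).
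- The assignment variables are constructed by interpolating between their lower and upper bounds, with two coefficients per object.

We keep from [1] the plan of leaving the selection variables unchanged and constructing the assignments object by object. The three stages are replaced by one recursion for the *cumulative* assignment, which takes a truncated sum at candidates of the correct class and a maximum at all others.

Cumulative assignments are familiar in Location Theory. The closest assignment constraints of $(P1)$ are of the type used by Rojeski and ReVelle [6], and a stronger, cumulative form appears in Church and Cohon [3] and Hanjoul and Peeters [5]. See Espejo et al. [4] for a comparison of such constraints. We are not aware of an earlier use of the recursion given here, or of a proof of the theorem by other authors.

Section 2 fixes the notation. Section 3 contains the two formulations, the theorem and its proof, and Section 4 concludes.

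## 2 The model

Let $C$ be a finite set of classes and $I$ a finite training sample, in which object $i$ has class $c(i)$. The finite set $R$ of candidates is partitioned into non-empty sets $R_c$, $c\in C$, according to class. One must select $p$ candidates, $|C|\le p\le |R|$, including at least one of each class.

Each $i\in I$ ranks the candidates by a strict total order $\prec_i$, and receives the label of the first selected one. In [1] this order comes from a dissimilarity and a tie-breaking rule; here it may be arbitrary. We write

$$R_{is}=\{t\in R: t\prec_i s\}.$$

Giving label $c'$ to an object of class $c$ costs $r(c'|c)\ge0$, with $r(c|c)=0$. The costs are *uniform* if $r(c'|c)=r_c$ for all $c'\ne c$.

## 3 Integer Programming formulations

Both formulations are taken from [1]. In each, the variable $x_s$ indicates that candidate $s$ is selected. We state their LP relaxations, in which $x$ ranges over

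$$X=\Big\{x\in[0,1]^R:\ \sum_{s\in R}x_s=p,\quad \sum_{s\in R_c}x_s\ge1\ \ \forall c\in C\Big\}.$$

Requiring $x$ to be binary gives $(P1)$ and $(P2)$.

### 3.1 General costs

With $y_{is}$ representing the assignment of object $i$ to candidate $s$, problem $(LP1)$ is

$$\min\ \sum_{i\in I}\sum_{c\in C}\sum_{s\in R_c}r(c|c(i))\,y_{is}$$

subject to $x\in X$ and

$$\sum_{s\in R}y_{is}=1\qquad\forall i\in I,\tag{1}$$

$$0\le y_{is}\le x_s\qquad\forall i\in I,\ s\in R,\tag{2}$$

$$x_s-y_{is}\le\sum_{t\in R_{is}}x_t\qquad\forall i\in I,\ s\in R.\tag{3}$$

### 3.2 Uniform costs

From now on the costs are uniform. The objective of $(LP1)$ is then $\sum_{i\in I}r_{c(i)}e_i$, where

$$e_i=\sum_{s\notin R_{c(i)}}y_{is}$$

is the fraction of object $i$ assigned to wrong classes.

With $z_i$ representing the correct classification of $i$, problem $(LP2)$ is

$$\min\ \sum_{i\in I}r_{c(i)}(1-z_i)$$

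subject to $x\in X$, $z\in[0,1]^I$ and

$$x_t-\sum_{s\in R_{c(i)}\cap R_{it}}x_s\le 1-z_i\qquad\forall i\in I,\ t\notin R_{c(i)}.\tag{4}$$

The following statement contains Proposition 3 of [1], including the more precise form proved in the appendix of that paper.

**Proposition 1** *$(LP2)$ is at least as tight as $(LP1)$. For every feasible solution $(x,z)$ of $(LP2)$ there is a feasible solution $(x,y)$ of $(LP1)$ of no greater cost, and the two costs are equal if $(x,z)$ is optimal.*

**Proof.** Fix $i\in I$, put $G=R_{c(i)}$, and number the candidates $1,\dots,m$ in the order $\prec_i$. Set $F_0=0$ and

$$F_s=\begin{cases}\min\{1,\ F_{s-1}+x_s\},&\text{if } s\in G,\\[2pt] \max\{F_{s-1},\ x_s\},&\text{if } s\notin G,\end{cases}\qquad\qquad y_{is}=F_s-F_{s-1}.$$

*Feasibility.* All $F_s$ lie in $[0,1]$, so in both cases $\max\{F_{s-1},x_s\}\le F_s\le F_{s-1}+x_s$. This gives (2), and also (3), since

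$$x_s-y_{is}\le F_{s-1}=\sum_{t<s}y_{it}\le\sum_{t<s}x_t.\tag{5}$$

By definition,

$$y_{is}=x_s\quad\text{whenever } s\in G\text{ and }F_s<1.\tag{6}$$

As $F$ is non-decreasing, $F_m<1$ would therefore imply $F_m\ge\sum_{s\in G}x_s\ge1$. Hence $F_m=1$, which is (1).

*Cost.* It suffices to show that $e_i\le1-z_i$. This is clear if $e_i=0$. Otherwise, let $u$ be the last candidate outside $G$ with $y_{iu}>0$. Then $F_{u-1}<F_u=x_u\le1$, so (6) applies to every $s\in G$ before $u$. Using (4), we obtain

$$e_i=F_u-\sum_{s\in G,\ s<u}y_{is}=x_u-\sum_{s\in G,\ s<u}x_s\le1-z_i.$$

*Equality.* For every $t\notin G$, the bound $x_t\le F_t$ and (2) give

$$x_t\le\sum_{s\le t}y_{is}\le e_i+\sum_{s\in G,\ s<t}x_s.\tag{7}$$

Thus $x$, together with $z'_i=1-e_i$ for all $i\in I$, is feasible for $(LP2)$ and has the same cost as $(x,y)$. If $(x,z)$ is optimal, this cost cannot be lower than that of $(x,z)$, so the two are equal. □

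Since $x$ is never altered, the proof remains valid when $X$ is replaced by any subset. In particular, it covers the Branch and Bound subproblems considered in [1], in which some of the $x_s$ are fixed.

The proof also identifies the bound given by $(LP2)$. Let $(LP1^+)$ be obtained from $(LP1)$ by replacing (3) with the cumulative constraints of [3, 5],

$$x_s-y_{is}\le\sum_{t\in R_{is}}y_{it}\qquad\forall i\in I,\ s\in R.\tag{8}$$

**Corollary 2** *$(LP2)$ and $(LP1^+)$ have the same optimal value.*

**Proof.** By (5), the solution constructed above satisfies (8), so the value of $(LP1^+)$ is at most that of $(LP2)$. Conversely, every feasible solution $(x,y)$ of $(LP1^+)$ satisfies (7), by (8) and (2). Setting $z_i=1-e_i$ then gives a feasible solution of $(LP2)$ with the same cost. □

**Remark 3**

The bound of $(LP2)$ can exceed that of $(LP1)$ by an arbitrarily large factor. Take unit costs, $p=2$, and two classes with candidate sets $\{1,\dots,k\}$ and $\{k+1\}$, where $k\ge3$. Let there be a single training object $i$, of the second class, which ranks the candidates in their natural order.

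Every $x\in X$ has $x_{k+1}=1$ and $x_1+\dots+x_k=1$. Constraints (4) read $1-z_i\ge\max_{t\le k}x_t$, so $(LP2)$ has value $1/k$. On the other hand,

$$(x_1,\dots,x_k)=2^{1-k}(1,1,2,4,\dots,2^{k-2}),\qquad y_{i1}=2^{1-k},\qquad y_{i,k+1}=1-2^{1-k},$$

with all other $y_{is}=0$, is feasible for $(LP1)$, because $x_s=\sum_{t<s}x_t$ for $2\le s\le k+1$. Its cost is $2^{1-k}$.

## 4 Conclusion and further research

The comparison theorem of [1] follows from one pass through each object's ranking of the candidates. The assignment so obtained satisfies the cumulative constraints (8), which explains the strength of the smaller formulation: it attains the bound of the strengthened assignment model without assignment variables.

The cost estimate relies on all wrong labels of an object being equally expensive. A natural next question is how few variables per object suffice to attain the bound of $(LP1^+)$ for general costs.
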